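# LINEAR MEMORY IN OPEN-POOL SELF-PLAY: EXACT CoDA-R KEEPS ITS GUARANTEE PRECISELY FOR FADING RENEWAL KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CoDA-R converges to a Nash strategy under arbitrary changes of its opponent pool, provided that each opponent is weighted by its current lead over the learner. Implementations use running averages instead. We determine how far the guarantee extends to such averages. We consider the exact implicit algorithm in normal-form games and score each opponent by a linear time-invariant filter of its noiseless leads. The filter starts from zero at admission and puts positive weight on the current round. We prove that convergence holds for all games, pools and parameter values if and only if the normalized filter kernel is a renewal sequence that tends to zero. Exponential and power-law forgetting qualify. Sliding windows do not, and neither does any other finite memory longer than one round. For every non-renewal kernel and every sufficiently large dual strength, we construct a game and a bounded pool for which every iterate has the largest possible exploitability. Pool turnover matters here: with a constant self-play share, some of the same kernels drive exploitability to zero against every fixed pool.

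## 1 INTRODUCTION

Training in two-player zero-sum games often combines self-play with games against a pool of frozen opponents (Lanctot et al., 2017; Vinyals et al., 2019). CoDA-R (Anonymous, 2027) gives this practice a strong guarantee. For every dual strength $c$ and proximal strength $\eta$, the trained policy (*latest*) of its exact version converges to a Nash strategy, whatever the schedule of admissions and evictions.

The proof relies on a sampler without memory, under which an opponent holds weight only while it is winning. The CoDA-R paper attributes the difficulties of earlier samplers to accumulated history, and exhibits a spurious fixed point for one rule with memory. Its own experiments nevertheless estimate loss rates by exponential moving averages (EMAs). Its theory treats the resulting lag as an error, and recovers convergence if the weighted errors are assumed summable. This leaves open whether the lag is harmless, and whether the choice of average matters.

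We show that the choice decides between convergence and complete failure. A score that combines the new lead with *earlier scores*, using nonnegative coefficients, preserves convergence as long as its memory fades. Every other linear filter in our model fails. In particular, an EMA is safe however slowly it forgets, while the same EMA truncated after any finite number $\ell\ge2$ of terms is unsafe. Our contributions are as follows.

- **Counterexamples.** For every non-renewal kernel and all sufficiently large $c$, there is a game in which a bounded queue of opponents keeps $\mathrm{Expl}(x_k)=\frac12$ for all $k$. The run starts with empty memory. A four-strategy game handles renewal kernels that do not fade (§4).
- **Matching guarantee.** For all remaining kernels, the energy inequality of CoDA-R extends by one storage term, and latest converges. For summable renewal kernels we also obtain a best-iterate bound that depends on the kernel only through its total mass (§5).
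- **Limits of the counterexamples.** Both the turnover of the pool and a lower bound on $c$ are needed in general (§5.3).

All results concern exact steps, noiseless leads and the filters defined in §3.1.

## 2 RELATED WORK AND PRELIMINARIES

### 2.1 Related Work

**Self-play with pools and averages.** The closest work is Anonymous (2027). Its Theorem 5.6 is the memoryless case of our Theorem 5.3. Its Proposition 3.2 shows that a tied opponent can retain weight under a moving dual anchor, and Proposition 4.3 adapts that idea. Savcı (2026) and Maidment et al. (2026) study averaging of the *policy anchor* in regularized self-play. We leave the anchor unchanged and average the statistics that select opponents.

**Passivity in games.** Storage functions give sufficient conditions for the convergence of learning with filtered payoffs, including exponential smoothing (Fox & Shamma, 2013; Gao & Pavel, 2021). Our positive result follows this approach, with the addition that the scored coordinates appear and disappear over time.

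**Multipliers and their converses.** The convexity argument in Lemma 5.1 is the classical one behind O'Shea–Zames–Falb multipliers (Zames & Falb, 1968; Willems & Brockett, 1968; Safonov & Kulkarni, 2000). The corresponding kernels are called completely positive in the theory of Volterra equations (Clément & Nohel, 1981). It is also classical that other multipliers violate the underlying positivity inequality on some signal.

Whether such a violation forces instability of a feedback loop is a separate question (Su et al., 2021). Kharitenko & Scherer (2022) fix a linear system and construct a destabilizing nonlinearity in a higher dimension. In our problem the nonlinearity is prescribed by CoDA-R, and the harmful signal must be produced by a proximal learner in a zero-sum game. Proposition 5.4 shows that this can be impossible with a fixed pool. Our main new step is that a changing pool always makes it possible when $c$ is large.

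### 2.2 Preliminaries

A game is a skew-symmetric matrix $S$ with entries in $[-\frac12,\frac12]$, and $X$ is the simplex of mixed strategies. Policy $x$ loses to $y$ at rate $\frac12+x^\top Sy$, and we call $x^\top Sy$ the *lead* of $y$. Exploitability is
$$\mathrm{Expl}(x)=\max_{y\in X}x^\top Sy\in[0,\tfrac12],$$
and it vanishes exactly at Nash strategies. Norms are Euclidean unless marked otherwise.

In round $k\ge1$ there is a finite pool $P_k$ of frozen policies $y_i$, with weights $w_{i,k}\ge0$ of total $a_k\le1$. The policy step of CoDA-R is
$$x_k=\Pi_X\big(x_{k-1}-\tfrac1\eta Sv_k\big),\qquad v_k=\lambda_kx_k+\sum_{i\in P_k}w_{i,k}\,y_i .$$
Rule A sets $\lambda_k=1$. Rule B sets $\lambda_1=1$ and $\lambda_{k+1}=1-a_k$. With $\Delta x_k=x_k-x_{k-1}$, the step is equivalent to
$$\langle Sv_k+\eta\Delta x_k,\;x'-x_k\rangle\ge0\qquad\text{for all }x'\in X.\tag{P}$$
In other words, $x_k$ is supported on the smallest coordinates of $Sv_k+\eta\Delta x_k$.

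Write $\mu_{i,k}=x_k^\top Sy_i$ and $b_k=\sum_iw_{i,k}\mu_{i,k}$. The next two estimates are essentially Lemma 5.2 and Theorem 5.5(i) of Anonymous (2027). They hold however the weights are chosen.

**Lemma 2.1** (Policy estimates). *For every Nash strategy $x_N$,*
$$\tfrac\eta2\|x_k-x_N\|^2+\tfrac\eta2\|\Delta x_k\|^2+b_k\le\tfrac\eta2\|x_{k-1}-x_N\|^2,\tag{1}$$
$$\lambda_k\mathrm{Expl}(x_k)\le a_k+\sqrt2\,\eta\|\Delta x_k\|.\tag{2}$$

The proof is in Appendix A.1.

## 3 CoDA-R WITH MEMORY: SCORING OPPONENTS BY A FILTER

### 3.1 Dual Side: Scores in Place of Leads

A *kernel* is a real sequence $h=(h_0,h_1,\dots)$ with $h_0=1$. Any other positive value of $h_0$ can be absorbed into $c$. Member $i$ stays in the pool for an interval of rounds beginning at $s_i$, and a readmitted opponent counts as a new member. Its *score* is
$$u_{i,k}=\sum_{j=0}^{k-s_i}h_j\,\mu_{i,k-j}.\tag{3}$$
We apply the dual rule of CoDA-R to the scores. After eliminating the self-play coordinate, that rule reads
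$$w_k=\operatorname*{arg\,max}_{w\ge0,\ \sum_iw_i\le1}\big[w^\top u_k-R(w)\big],\qquad R(w)=\frac{\|w\|^2+(\sum_iw_i)^2}{2c}.\tag{4}$$
Let $\Phi_k$ denote the maximum value. The kernel $(1,0,0,\dots)$ gives the original algorithm. As there, the step is implicit, because $u_k$ depends on $x_k$.

**Lemma 3.1** (Properties of the step). *(a) In each round, (P), (3) and (4) have a unique solution.*

*(b) If $cu_{i,k}\ge1$ for one member $i$ and $cu_{j,k}\le\frac12$ for all others, then only $i$ has weight, and $a_k=\min\{1,cu_{i,k}/2\}$.*

The proof is in Appendix A.1.

### 3.2 Renewal Kernels

Every kernel determines real numbers $f_1,f_2,\dots$ through the identity of formal power series
$$\sum_{n\ge0}h_n\zeta^n=\Big(1-\sum_{j\ge1}f_j\zeta^j\Big)^{-1}.$$
With scores set to zero before admission, (3) becomes
$$u_{i,k}=\mu_{i,k}+\sum_{j\ge1}f_j\,u_{i,k-j}.\tag{5}$$
We call $h$ a *renewal kernel* if all $f_j\ge0$, and *fading* if $h_n\to0$. We call $h$ *safe* if $\mathrm{Expl}(x_k)\to0$ for every game, initial policy and pool schedule, and all $c,\eta>0$.

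**Theorem 3.2** (Characterization). *Under either Rule A or Rule B, a kernel is safe if and only if it is a fading renewal kernel.*

Necessity follows from Theorem 4.1 and Proposition 4.3, and sufficiency from Theorem 5.3.

Two observations make the criterion easy to apply. First, a renewal kernel with $f_j>0$ has $h_{nj}\ge f_j^n>0$ for all $n$. Hence **the memoryless kernel is the only safe kernel with finite support**. Second, by Kaluza (1928), every positive kernel with $h_n^2\le h_{n-1}h_{n+1}$ for all $n\ge1$ is a renewal kernel.

Table 1: Consequences of Theorem 3.2, for $0<\rho<1$ and $s>0$.

| Estimator | Kernel | Reason | Safe |
|---|---|---|---|
| Current lead | $(1,0,0,\dots)$ | $f=0$ | Yes |
| EMA | $\rho^n$ | $f=(\rho,0,\dots)$ | Yes |
| Power-law forgetting | $(n+1)^{-s}$ | Log-convex and fading | Yes |
| Window of $\ell\ge2$ rounds | $\mathbf 1[n<\ell]$ | Finite support | No |
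| Linear extrapolation | $(1,-\frac12,0,\dots)$ | Finite support | No |
| EMA of an EMA | $(n+1)\rho^n$ | $f_2=-\rho^2$ | No |
| Cumulative score | $1$ | Does not fade | No |

Put $\sigma=1-\sum_jf_j$ and $r_n=1-\sum_{j\le n}f_j$, and set $h_n=0$ for $n<0$. We use the following standard dichotomy, proved in Appendix A.2.

**Lemma 3.3** (Fading or persistent memory). *Let $h$ be a renewal kernel. If $h$ fades, then $\sigma\ge0$ and $\sum_nr_n=\infty$. Otherwise there is $d\ge1$ such that $h_n+h_{n-1}+\dots+h_{n-d+1}\ge\frac12$ for all $n\ge0$.*

## 4 WHY OTHER KERNELS BREAK CoDA-R

### 4.1 Non-Renewal Kernels: A Queue of Beaten Opponents

**Theorem 4.1** (Maximal exploitability in every round). *Suppose $f_d<0$ for some $d$, and fix Rule A or B. There is $C_h<\infty$ such that, for every $\eta>0$ and $c\ge C_h\max\{1,1/\eta\}$, some finite game, initial policy and pool schedule give*
$$\mathrm{Expl}(x_k)=\tfrac12\qquad\text{for all }k\ge0.$$
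*The schedule is fixed in advance, and the pool has at most $d+1$ members. After round $d+1$ it is a first-in, first-out queue with one admission per round.*

The proof is in Appendix A.3. It has three ingredients.

First, a negative $f_d$ yields a history of leads whose score becomes positive for the first time in a round in which the member is *losing*. For a window of two rounds, the leads $(-2,2,-1)$ give the scores $(-2,0,1)$.

Second, a cyclic game makes every member of the queue follow this history. Latest moves through strategies $z_k$, and the oldest member plays $q_k$. On these strategies the game is a multiple of
$$\begin{pmatrix}-B&B-I\\B+I&-B\end{pmatrix},$$
where the skew-symmetric circulant $B$ stores the desired leads. The matrix $B$ cancels against the combined opponent $z_k+q_k$, so $z_k$ is the strict best response whatever history we store. One further strategy always beats every $z_k$ and always loses to every $q_k$. The pool holds enough weight to keep latest from adopting it.

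Third, the run must reach this cycle from zero scores. We put a little initial mass on a poor strategy. While that mass drains, it gives the first few members a real lead.

The same game shows that members must be eligible for weight as soon as their scores start. Say that a member is *on probation* if it is scored by (3) but its weight in (4) is constrained to zero.

**Corollary 4.2** (Probation rules out all memory). *If schedules may put new members on probation, the memoryless kernel is the only safe kernel.*

### 4.2 Persistent Memory: A Tied Opponent Keeps Its Weight

**Proposition 4.3** (Four-strategy counterexample). *Let $h$ be a renewal kernel that does not fade, let $d$ be as in Lemma 3.3, and fix Rule A or B. For every $\eta>0$ and $c\ge32\max\{8,12d/\eta\}$, there are a game with four strategies, an initial policy and a fixed one-member pool such that $\mathrm{Expl}(x_k)\ge\frac14$ for all $k$.*

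The proof is in Appendix A.4.

## 5 THEORETICAL ANALYSIS OF THE CONVERGENT CASES

### 5.1 Energy Budget with Stored Gains

Let $h$ be a fading renewal kernel. Extend $u_k$ and $w_k$ by zero outside $P_k$, and set $u_k,w_k,\Phi_k$ to zero for $k\le0$. With memory, $b_k$ can be negative, so (1) allows latest to move away from equilibrium. We account for this with the storage term
$$V_k=\sum_{n\ge0}r_n\Phi_{k-n}\ \ge0,$$
and define
$$Q_k=\sigma R(w_k)+\sum_{j\ge1}f_jR(w_k-w_{k-j})\ \ge0 .$$

**Lemma 5.1** (Losses are covered by earlier gains). *For every pool schedule, $b_k\ge V_k-V_{k-1}+Q_k$.*

The proof is in Appendix A.5. Adding (1) gives the budget.

**Theorem 5.2** (Energy inequality with memory). *For a Nash strategy $x_N$, let $E_k=\frac\eta2\|x_k-x_N\|^2+V_k$. Then $E_0\le\eta$ and*
$$E_k+\tfrac\eta2\|\Delta x_k\|^2+Q_k\le E_{k-1}.\tag{6}$$

### 5.2 Convergence and Rates

**Theorem 5.3** (Fading renewal kernels are safe). *For a fading renewal kernel, Rule A or B, any $c,\eta>0$ and any pool schedule, $x_k$ converges to a Nash strategy. If $h$ is also summable, then*
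$$\min_{1\le k\le K}\lambda_k\mathrm{Expl}(x_k)\le\frac{\sqrt{c\eta\|h\|_1}+2\eta}{\sqrt K}.$$

The proof is in Appendix A.5. As an example, take the EMA $\hat\ell\leftarrow(1-\beta)\hat\ell+\beta\ell$ of loss rates, initialized at $\frac12$ and used with dual strength $c'$. Here $h_n=(1-\beta)^n$ and $c=\beta c'$, so $c\|h\|_1=c'$. The bound is therefore independent of $\beta\in(0,1]$. It is within a factor of two of the memoryless bound in Theorem 5.7(i) of Anonymous (2027).

### 5.3 What the Counterexample Needs

The kernel $(1,\theta,0,\dots)$ has $f_2=-\theta^2$, so it is unsafe for every $\theta\ne0$. For small positive $\theta$ and Rule A, the failure requires a pool that keeps changing.

**Proposition 5.4** (Turnover is needed). *Let $h=(1,\theta,0,\dots)$ with $0<\theta<\frac12$. Under Rule A, if the pool is eventually constant, then $\mathrm{Expl}(x_k)\to0$ for all $c,\eta>0$.*

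**Proposition 5.5** (A lower bound on $c$ is needed). *Let $h$ be nonnegative and summable, with $c\|h\|_1\le\frac14$ and $c\eta\|h\|_1^2\le\frac14$. Then $\mathrm{Expl}(x_k)\to0$ under either rule and any pool schedule.*

The proofs are in Appendices A.6 and A.7.

## 6 CONCLUSION

Among linear time-invariant scores that start at zero and weight the current round positively, the unconditional guarantee of exact CoDA-R extends to the fading renewal kernels and to no others. Memory is thus compatible with an open pool, but finite memory beyond the current round is not.

The counterexamples are designed for the given kernel and parameters, and the constant $C_h$ is large and not optimized. We do not determine the smallest harmful $c$. Sampling noise, purely delayed scores, age-dependent step sizes and function approximation are outside our analysis.

## REFERENCES

Anonymous. Coupled dual-adversarial regularized self-play. Under review at ICLR, 2027.

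Ph. Clément and J. A. Nohel. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. *SIAM Journal on Mathematical Analysis*, 12, 1981.

P. Erdős, W. Feller, and H. Pollard. A property of power series with positive coefficients. *Bulletin of the AMS*, 55, 1949.

F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

M. J. Fox and J. S. Shamma. Population games, stable games, and passivity. *Games*, 4, 2013.

B. Gao and L. Pavel. On passivity, reinforcement learning and higher-order learning in multi-agent finite games. *IEEE Transactions on Automatic Control*, 66, 2021.

T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift*, 28, 1928.

A. Kharitenko and C. W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992, 2022.

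M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. In *NIPS*, 2017.

T. Maidment et al. EMAgnet: Parameter-space EMA regularization for policy gradient self-play in large games. arXiv:2606.23995, 2026.

M. G. Safonov and V. V. Kulkarni. Zames–Falb multipliers for MIMO nonlinearities. *International Journal of Robust and Nonlinear Control*, 10, 2000.

C. Savcı. GARIP: A running-average moving reference for last-iterate self-play in two-player zero-sum games. arXiv:2606.22688, 2026.

L. Su, P. Seiler, J. Carrasco, and S. Z. Khong. On the necessity and sufficiency of discrete-time O'Shea-Zames-Falb multipliers. arXiv:2112.07456, 2021.

O. Vinyals et al. Grandmaster level in StarCraft II using multi-agent reinforcement learning. *Nature*, 575, 2019.

J. C. Willems and R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Transactions on Automatic Control*, 13, 1968.

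G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 1968.

## A PROOFS

We use two external results.

- A variational inequality with a continuous, strongly monotone field on a compact convex set has exactly one solution (Facchinei & Pang, 2003).
- If $f_j\ge0$, $\sum_jf_j=1$ and $\sum_jjf_j=\infty$, then $h_n\to0$ (Erdős et al., 1949). The periodic case follows by restricting to multiples of the period.

### A.1 Lemmas 2.1 and 3.1

**Lemma 2.1.** Skew-symmetry gives $x_k^\top Sv_k=b_k$, and the Nash property gives $x_N^\top Sv_k\le0$. Taking $x'=x_N$ in (P) therefore yields $b_k\le\eta\langle\Delta x_k,x_N-x_k\rangle$. Expanding $\|x_{k-1}-x_N\|^2$ gives (1).

For (2), take $x'$ to be a best response to $x_k$. Then $x'^\top Sv_k\le-\lambda_k\mathrm{Expl}(x_k)+a_k/2$. Combine this with $-b_k\le a_k/2$ and $\|x'-x_k\|\le\sqrt2$. ■

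**Lemma 3.1(a).** Let $w(u)$ and $\Phi(u)$ be the maximizer and maximum in (4) for a score vector $u$. Since $R$ is a positive definite quadratic form, first-order optimality gives
$$w^\top u-R(w)\le\Phi(u)-R\big(w-w(u)\big)\qquad\text{for every feasible }w.\tag{7}$$
Adding two instances of (7) gives
$$(w(u)-w(u'))^\top(u-u')\ge2R(w(u)-w(u')).$$
Thus $w(\cdot)$ is monotone and Lipschitz.

Let $A$ have columns $Sy_i$. Then $u_k=A^\top x_k+\bar u$, where $\bar u$ depends only on earlier rounds. The field in (P) is
$$x\mapsto\lambda_kSx+A\,w(A^\top x+\bar u)+\eta(x-x_{k-1}),$$
which is continuous and $\eta$-strongly monotone.

**Lemma 3.1(b).** The $j$-th partial derivative of $c[w^\top u-R(w)]$ is $cu_j-w_j-a$, where $a=\sum_iw_i$. At the proposed point $a\ge\frac12$, so this derivative is nonpositive for $j\ne i$. For $j=i$ it is nonnegative, and it is zero unless $a=1$. These conditions imply optimality. ■

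### A.2 Lemma 3.3: Fading or Persistent Memory

For $n\ge1$ we have $h_n=\sum_jf_jh_{n-j}\ge0$. For a given $d$, write $\Sigma_n=h_n+\dots+h_{n-d+1}$.

Suppose $\sigma<0$, and choose $d$ with $f_1+\dots+f_d\ge1$. Then $\Sigma_n\ge h_0=1$ for $0\le n<d$. For $n\ge d$ we have $\Sigma_n\ge\sum_{j\le d}f_j\Sigma_{n-j}$. By induction, $\Sigma_n\ge1$ for all $n\ge0$.

Suppose $\sigma\ge0$ and $\sum_nr_n<\infty$. Since $\sum_nr_n\zeta^n=(1-\sum_jf_j\zeta^j)/(1-\zeta)$, we have
$$\sum_{j=0}^nr_jh_{n-j}=1.$$
As $r_0=1$ and $0\le r_j\le1$, this implies $h_n\le1$. Choosing $d$ with $\sum_{j\ge d}r_j\le\frac12$ then gives $\Sigma_n\ge\frac12$.

In both cases $h$ does not fade. The remaining case is $\sigma\ge0$ and $\sum_nr_n=\infty$. If $\sigma>0$, then $\sum_nh_n=1/\sigma$. If $\sigma=0$, then $\sum_jjf_j=\sum_nr_n=\infty$. Either way $h$ fades. ■

### A.3 Theorem 4.1 and Corollary 4.2

**The history of leads.** Define
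$$\pi_0=2/f_d,\qquad\pi_t=-2f_t/f_d\quad(0<t<d),\qquad\pi_d=-1,$$
and let $\hat\pi_t=\sum_{j\le t}h_j\pi_{t-j}$. Recursion (5) gives $\hat\pi_0=2/f_d<0$, then $\hat\pi_t=0$ for $0<t<d$, and finally $\hat\pi_d=-1+2=1$. We use only that
$$\pi_d=-1,\qquad\hat\pi_d=1,\qquad\hat\pi_t\le0\quad(t<d).\tag{8}$$

**Constants.** Put
$$L=\max_t|\pi_t|\ge1,\qquad\bar h=\sum_{j\le d}|h_j|,\qquad\delta=\frac1{12L},\qquad\alpha_0=\frac{\delta}{3L\bar h},\qquad T=d+1.$$
Let $\gamma=3$ under Rule A and $\gamma=1+\delta$ under Rule B. Let $\gamma_k=3$ for $k<T$ and $\gamma_k=\gamma$ for $k\ge T$. For $1\le k\le T$ define $F_k>0$ by
$$\alpha_0F_k-3L(1-\alpha_0)=\gamma_k/\gamma,$$
and let $F=\max_kF_k$. Note that $F\ge3L$. None of these constants depends on $c$ or $\eta$.

Now set
$$\varepsilon=\gamma/c,\qquad\Lambda=3\varepsilon F/\eta,\qquad n=\lceil8\eta/\varepsilon\rceil .$$
We assume $c\ge\max\{6F,\ 54TF^2/(\delta\eta)\}$, which holds under the hypothesis of the theorem for a suitable $C_h$. This gives
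$$\varepsilon F\le\tfrac12,\qquad6TF\Lambda\le\delta.\tag{9}$$

**The game.** Indices of $z$, $q$ and $B$ are taken modulo $2d+1$. Let $B$ be the skew-symmetric circulant matrix with
$$B_{k-d+t,\,k}=\pi_t\qquad(0\le t<d).$$
This specifies each off-diagonal pair exactly once, and $|B_{jk}|\le L$.

The pure strategies are $o$, $\xi$, $g_1,\dots,g_T$, the $q_j$, and $n$ identical copies of each $z_j$. In mixed strategies, $z_j$ denotes the uniform distribution on its copies. Write $S(\cdot,\cdot)$ for matrix entries, and set
$$\begin{aligned}
S(z_j,z_k)=S(q_j,q_k)&=-\varepsilon B_{jk}, & S(z_j,q_k)&=\varepsilon(B_{jk}-I_{jk}),\\
S(z_k,g_k)&=-3L\varepsilon, & S(o,g_k)&=\varepsilon F_k\qquad(1\le k\le T),\\
S(o,z_j)&=\varepsilon F,\\
S(o,\xi)=S(z_j,\xi)&=\tfrac12, & S(q_j,\xi)=S(g_k,\xi)&=-\tfrac12 .
\end{aligned}$$
Entries not determined by these and by skew-symmetry are zero. By (9), all entries lie in $[-\frac12,\frac12]$.

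**The pool.** For $k\le T$, a member playing $g_k$ is present in round $k$ only. For each $k>T$, a member playing $q_k$ is present in rounds $k-d,\dots,k$. The pool thus has at most $d+1$ members. Exactly one member has round $k$ as its last round, and we call it the *active* member of round $k$.

**Induction.** Start from $x_0=\alpha_0o+(1-\alpha_0)z_0$. We prove that
$$x_k=\alpha_ko+(1-\alpha_k)z_k\quad\text{for some }\alpha_k\in J_k:=\big[(\alpha_{k-1}-\Lambda)^+,\ \alpha_{k-1}\big].\tag{10}$$
This implies the theorem, because $\xi$ has lead $\frac12$ against every such policy.

Assume (10) for all earlier rounds. Consider a candidate $x=\alpha o+(1-\alpha)z_k$ with $\alpha\in J_k$. By Lemma 3.1(a), it suffices to find one candidate that satisfies (P) with the weights it induces.

*Step 1: the weights.* A queue member of age $t$ has lead $(1-\alpha')\varepsilon\pi_t$, where $\alpha'\in[0,\alpha_0]$ is the mass on $o$ in that round. Its score $u$ therefore satisfies
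$$|cu-\gamma\hat\pi_t|\le3\alpha_0L\bar h=\delta.$$
If $k\le T$, the score of $g_k$ equals its lead, so
$$cu=\gamma\big(\alpha F_k-3L(1-\alpha)\big)=\gamma_k-\gamma(\alpha_0-\alpha)(F_k+3L).$$
Since $\alpha_0-\alpha\le T\Lambda$, this is within $6TF\Lambda\le\delta$ of $\gamma_k$.

By (8), the active member thus has $|cu-\gamma_k|\le\delta$, and every other member has $cu\le\delta\le\frac12$. By Lemma 3.1(b), only the active member has weight. Its weight $a$ is continuous in $\alpha$. It equals $1$ if $\gamma_k=3$, and lies in $[\frac12,\frac12+\delta]$ otherwise. The same holds in all earlier rounds.

Write $\lambda=\lambda_k$. Under Rule A we have $a=\lambda=1$. Under Rule B we have $a=\lambda=1$ in round 1, then $\lambda=0$ in rounds $2,\dots,T$, and $\lambda\in[\frac12-\delta,\frac12]$ afterwards. Under both rules,
$$a\ge\max\{\lambda,\tfrac12\},\qquad\text{and}\qquad a-\lambda\le2\delta\ \text{ if }k>T.\tag{11}$$

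*Step 2: $z_k$ is a strict best response.* Let $G=Sv_k$ be evaluated at the candidate. Put $p=\lambda(1-\alpha)$ and $\phi=\lambda\alpha\varepsilon F\ge0$. The coordinates of $G$ are as follows.

| Strategy | $k\le T$ | $k>T$ |
|---|---|---|
| $z_k$ | $-\phi-3La\varepsilon$ | $-\phi-a\varepsilon$ |
| $z_j$, $j\not\equiv k$ | $-\phi-p\varepsilon B_{jk}$ | $-\phi+(a-p)\varepsilon B_{jk}$ |
| $q_j$ | $p\varepsilon(B_{jk}+I_{jk})$ | $p\varepsilon I_{jk}-(a-p)\varepsilon B_{jk}$ |
| $g_j$ | at least $-\phi$ | at least $-\phi$ |
| $\xi$ | $(a-\lambda)/2$ | $(a-\lambda)/2$ |
| $o$ | $p\varepsilon F+a\varepsilon F_k$ | $p\varepsilon F$ |

For $k\le T$, the first row is at most $-\phi-\frac32L\varepsilon$, and the other rows are at least $-\phi-L\varepsilon$.

For $k>T$, (11) gives $0\le a-p\le2\delta+\alpha_0\le1/(4L)$. The first row is then at most $-\phi-\varepsilon/2$, and the other rows are at least $-\phi-\varepsilon/4$.

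In both cases,
$$G(s)\ge G(z_k)+\varepsilon/4\quad\text{for every pure }s\text{ that is not a copy of }z_k.\tag{12}$$
The table also gives $G(o)-G(z_k)\le\varepsilon(2F+3L)\le\eta\Lambda$.

*Step 3: the proximal term.* Let $\Gamma=G+\eta(x-x_{k-1})$. Since $x_{k-1}$ has no mass on the copies of $z_k$, all of them have the same value
$$\tau=G(z_k)+\eta(1-\alpha)/n.$$
Any other pure strategy $s\ne o$ has mass at most $1/n$ in $x_{k-1}$. By (12) and $2\eta/n\le\varepsilon/4$, it satisfies $\Gamma(s)\ge G(s)-\eta/n\ge\tau$.

It remains to treat $o$. The function
$$\psi(\alpha)=\Gamma(o)-\tau=G(o)-\tau+\eta(\alpha-\alpha_{k-1})$$
is continuous on $J_k$, and $0\le G(o)-\tau\le\eta\Lambda$. Hence $\psi(\alpha_{k-1})\ge0$. If $\alpha_{k-1}\ge\Lambda$, then also $\psi(\alpha_{k-1}-\Lambda)\le0$.

So either $\psi$ has a zero in $J_k$, or $0\in J_k$ and $\psi(0)>0$. Take $\alpha_k$ to be a zero in the first case and $0$ in the second. The candidate is then supported on the smallest coordinates of $\Gamma$, which is (P). This proves (10). ■

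**Corollary 4.2.** For the memoryless kernel, a member on probation has the same effect as an absent one, so Theorem 5.3 applies.

Any other kernel has $h_d\ne0$ for some $d\ge1$. Use $\pi=(2/h_d,0,\dots,0,-1)$, so that $\pi_d=-1$ and $\hat\pi_d=1$. Put each queue member on probation for its first $d$ rounds. The third condition in (8) was used only to show that these young members have zero weight, which probation now enforces. The rest of the proof is unchanged. ■

### A.4 Proposition 4.3: Persistent Memory

Let $\varepsilon=\min\{\frac18,\frac{\eta}{12d}\}$, so that $c\varepsilon\ge32$. On the strategies $o,z,q,\xi$, set
$$S(o,z)=S(o,q)=\varepsilon,\quad S(z,q)=0,\quad S(o,\xi)=S(z,\xi)=\tfrac12,\quad S(q,\xi)=-\tfrac12 .$$
The pool is $\{q\}$ from round 1 on. We verify that the unique run from $x_0$ below has $a_k=1$ and
$$x_k=\alpha_ko+\big(\tfrac34-\tfrac{\alpha_k}2\big)z+\big(\tfrac14-\tfrac{\alpha_k}2\big)q,\qquad\alpha_0=\tfrac14,\quad\alpha_k=\Big(\alpha_{k-1}-\frac{2(1+\lambda_k)\varepsilon}{3\eta}\Big)^+ .$$

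**Dual side.** The lead of $q$ is $\varepsilon\alpha_k\ge0$. For $k\le d$ we have $\alpha_k\ge\frac14-\frac19\ge\frac18$. By Lemma 3.3, for all $k\ge1$,
$$u_k\ge\tfrac\varepsilon8(h_{k-1}+\dots+h_{k-d})\ge\varepsilon/16 .$$
Hence $cu_k\ge2$ and $a_k=1$.

**Primal side.** Let $\Gamma=Sv_k+\eta\Delta x_k$. Then
$$\Gamma(z)=\Gamma(q)=\tau:=-\lambda_k\alpha_k\varepsilon+\tfrac\eta2(\alpha_{k-1}-\alpha_k)\le\tfrac23\varepsilon .$$
Next,
$$\Gamma(o)-\tau=(1+\lambda_k)\varepsilon-\tfrac32\eta(\alpha_{k-1}-\alpha_k)\ge0,$$
with equality if $\alpha_k>0$. Finally, $\Gamma(\xi)=\frac12-\lambda_k(\frac14+\frac{\alpha_k}2)\ge\frac18\ge\tau$.

Thus (P) holds, and the lead of $\xi$ is $\frac14+\frac{\alpha_k}2\ge\frac14$ in every round. ■

### A.5 Lemma 5.1 and Theorems 5.2 and 5.3

**Lemma 5.1 and Theorem 5.2.** Let $W$ be the set of finitely supported nonnegative vectors of sum at most one, indexed by all members of the whole run. Deleting the coordinates of $w\in W$ outside $P_k$ leaves $w^\top u_k$ unchanged and does not increase $R(w)$. Hence $w_k$ also solves (4) over $W$, and (7) holds for every $w\in W$.

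Apply (7) with $w=0$ in round $k$, and with $w=w_k$ in round $k-j$. This gives
$$\Phi_k\ge R(w_k),\qquad w_k^\top u_{k-j}\le\Phi_{k-j}+R(w_k)-R(w_k-w_{k-j}).\tag{13}$$
The second inequality also holds, with equality, when $k-j\le0$.

Every member of $P_k$ has been present since its admission, so (5) applies to the extended scores. Using $w_k^\top u_k=\Phi_k+R(w_k)$ and $f_j\ge0$, we get
$$b_k=w_k^\top u_k-\sum_jf_j\,w_k^\top u_{k-j}\ \ge\ \Phi_k-\sum_jf_j\Phi_{k-j}+Q_k .$$
Since $r_0=1$ and $r_j-r_{j-1}=-f_j$, the right side equals $V_k-V_{k-1}+Q_k$. Combining with (1) gives (6). Finally $V_0=0$, so $E_0\le\eta$. ■

**Theorem 5.3: the weights vanish.** By (6), we have $\Delta x_k\to0$, $Q_k\to0$ and $V_k\le\eta$. If $\sigma>0$, it follows at once that $R(w_k)\to0$.

If $\sigma=0$, choose $d$ with $f_d>0$. Then $R(w_k-w_{k-d})\to0$. Since $\sqrt R$ is a norm and is bounded on $W$, it follows that $R(w_k)-R(w_{k-jd})\to0$ for each fixed $j$. By (13), for every $J$,
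$$\eta\ge V_k\ge\sum_{j=0}^Jr_{jd}\,R(w_{k-jd}),\qquad\text{so}\qquad\limsup_kR(w_k)\le\frac{\eta}{\sum_{j\le J}r_{jd}} .$$
The sequence $r_n$ is nonincreasing, and its sum diverges by Lemma 3.3. The denominator therefore tends to infinity with $J$, and again $R(w_k)\to0$.

**Convergence.** Since $a_k^2\le2cR(w_k)$, we get $a_k\to0$ and $\lambda_k\to1$. Then (2) gives $\mathrm{Expl}(x_k)\to0$.

Let $\bar x$ and $\bar x'$ be cluster points of $x_k$. Both are Nash strategies, so both of their energies converge. The term $V_k$ cancels in the difference of these energies, so $\|x_k-\bar x\|^2-\|x_k-\bar x'\|^2$ converges. Its limits along the two subsequences are $-\|\bar x-\bar x'\|^2$ and $\|\bar x-\bar x'\|^2$. Hence $\bar x=\bar x'$.

**Rate.** If $h$ is summable, then $r_n\ge\sigma=1/\|h\|_1$. By (13), $V_K\ge\sigma\sum_{k\le K}R(w_k)$. Summing (6) gives
$$2\sigma\sum_{k\le K}R(w_k)+\tfrac\eta2\sum_{k\le K}\|\Delta x_k\|^2\le\eta .$$
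Thus $\sum_ka_k^2\le c\eta\|h\|_1$ and $\sum_k\|\Delta x_k\|^2\le2$. Average (2) over $k\le K$ and apply Cauchy–Schwarz. ■

### A.6 Proposition 5.4: Eventually Constant Pools

Let the pool be constant from round $k_0$. All sums run over $k_0+2\le k\le K$, and $O(1)$ denotes a quantity bounded uniformly in $K$. Define
$$C_j=\sum_kw_k^\top\mu_{k+j},\qquad U_j=\sum_kw_k^\top u_{k+j}=C_j+\theta C_{j-1}.$$
All summands below are bounded, so a fixed shift of the summation index changes a sum by $O(1)$.

**Dual side.** By (7), $w_k^\top u_{k+j}\le\Phi_{k+j}+R(w_k)$. Also $w_k^\top u_k=\Phi_k+R(w_k)\ge2R(w_k)$. Hence
$$U_j\le U_0+O(1),\qquad U_0\ge2\sum_kR(w_k).\tag{14}$$

**Primal side.** Fix $j\in\{1,2\}$ and put $D_k=x_k-x_{k+j}$. Test (P) in round $k$ with $x_{k+j}$, test it in round $k+j$ with $x_k$, and add. The self-play terms cancel under Rule A, leaving
$$(w_k-w_{k+j})^\top(\mu_k-\mu_{k+j})\le-\eta\langle D_k-D_{k-1},D_k\rangle\le\tfrac\eta2\big(\|D_{k-1}\|^2-\|D_k\|^2\big).$$
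Summing gives
$$C_j+C_{-j}\ge2C_0-O(1).\tag{15}$$

**Combination.** Direct expansion shows
$$(1-\theta^2)U_0-\theta U_{-1}-\theta^2U_2=(1-\theta^2)C_0-\theta^3(C_1+C_{-1})-\theta^2(C_2+C_{-2}).$$
By (14), the left side is at least $(1+\theta)(1-2\theta)U_0-O(1)$. By (15), the right side is at most $(1+\theta)^2(1-2\theta)C_0+O(1)$. Since $\theta<\frac12$, we obtain $U_0\le(1+\theta)C_0+O(1)$.

By (1), $C_0\le\eta-\frac\eta2\sum_k\|\Delta x_k\|^2$. Together with (14), this bounds both $\sum_kR(w_k)$ and $\sum_k\|\Delta x_k\|^2$. Now (2) gives $\mathrm{Expl}(x_k)\to0$. ■

### A.7 Proposition 5.5: Small Dual Strength

Let $H=\|h\|_1$, $e_k=\mathrm{Expl}(x_k)$ and $\bar e_k=\sum_{j<k}h_je_{k-j}$. Since $h\ge0$, every member satisfies $u_{i,k}\le\bar e_k$ and $u_{i,k}-\mu_{i,k}\le\bar e_k$. By (7), $w_k^\top u_k\ge2R(w_k)\ge a_k^2/c$. Therefore
$$a_k\le c\bar e_k\le\tfrac18,\qquad b_k\ge a_k^2/c-a_k\bar e_k\ge-\tfrac c4\bar e_k^2 .$$
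In particular, $\lambda_k\ge\frac78$.

Put $Y^2=\sum_{k=1}^Ke_k^2$ and $Z^2=\sum_{k=1}^K\|\Delta x_k\|^2$. Young's convolution inequality gives $\sum_{k\le K}\bar e_k^2\le H^2Y^2$. Then (2) gives $\frac78Y\le\frac14Y+\sqrt2\,\eta Z$, so $Y^2\le6\eta^2Z^2$. Summing (1) gives
$$\tfrac\eta2Z^2\le\eta+\tfrac c4H^2Y^2\le\eta+\tfrac38\eta Z^2 .$$
Hence $Z^2\le8$ and $Y^2\le48\eta^2$ for every $K$, so $e_k\to0$. ■
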